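# Learning Tree Tiers from Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that *multi tier-based strictly local* (MTSL) tree grammars can be learned from unparsed sentences, given the word order. Existing learners for these grammars take trees as input. I remove this requirement in two settings. First, if one known word lies on no tier and is used at a constant rate, then the weight of every tree is a fixed linear combination of string probabilities. The formula is the same for all grammars, so every tree learner with characteristic samples becomes a string learner. Second, for head-initial grammars with violable 2-factor constraints, no such word is needed. The tiers, constraints and weights can then be recovered in polynomial time and data when each 2-factor carries boundedly many constraints of bounded weight, however the tiers overlap.

**Keywords:** Formal learning · Computational syntax · Tree languages · Tier projection · Identifiability · Unsupervised parsing

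## 1 Introduction

Syntactic generalizations are stated over trees, but learners hear strings. Subregular syntax has made progress on the first half of this problem by showing that many dependencies are local on suitable *tree tiers* [3]. Swanson [11] gave a learner for a subclass of the resulting MTSL-2 tree languages, and later one for MTSL-2 over arbitrary structures [12]. Hanson [4] learns tiers from movement paths. Each of these learners is handed the syntactic structure, and [11] leaves open how to start from surface strings. The difficulty is circular: tiers are found by inspecting trees, while parsing a sentence requires the tiers.

This paper breaks the circle using the frequencies of sentences.

- **Theorem 1** assumes that one known word is on no tier and occurs at a constant rate. It converts a corpus of strings into a sample of well-formed trees without any knowledge of the constraints. These may be inviolable, their daughter string languages are arbitrary, and sentences may be ambiguous. For trees of bounded size the conversion is polynomial.
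- **Theorem 2** needs no special word. It assumes head-initial order and violable constraints, and it recovers the grammar itself. It imposes neither the constraint uniqueness nor the tier-element independence condition of [11]. It also covers a violable form of the requirement that a landing site have exactly one mover, which the class of [11] only approximates.

Related work on learning from strings concerns grammars without tiers. Clark and Fijalkow [1] estimate probabilistic context-free grammars in which every nonterminal has an anchoring word. Hsu, Kakade and Liang [6] check numerically that simple dependency models are identifiable. They also introduce *unmixing*, in which linear combinations of string statistics isolate the contribution of particular tree shapes. Both of my algorithms unmix in this sense. The new work is in proving that this is possible for dependencies of unbounded length on unknown tiers. That function words could signal phrase boundaries is an old proposal [9]. I weight constraints in the maximum entropy style of [5]; a different probabilistic model of tree tiers appears in [13]. The step from intervener sets [7, 11] to tiers uses known ideas from sparse interpolation [10] and population recovery [14].

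These are formal learnability results, and I do not offer the algorithms as models of children. Section 2 fixes notation and shows that some hypothesis is necessary. Section 3 introduces *runs* and *combs*, the substructures that leave a trace in string frequencies. Section 4 presents the algorithms, Sec. 5 proves their guarantees, and Sec. 6 concludes.

## 2 Preliminaries

**Forests.** Trees are finite, ordered and labeled by an alphabet $\Sigma$. A *forest* is a sequence of trees, whose roots count as sisters under a root marker $\rtimes$. In the *bracket string* of a forest, each node contributes an opening and a closing bracket, which enclose its daughters. A *chain* is a tree without branching.

**Tree tiers.** For $T\subseteq\Sigma$, the forest $f|T$ results from deleting the nodes of $f$ with labels outside $T$, their daughters taking their place. A TSL-2 grammar specifies the permitted daughter strings in $f|T$ of $\rtimes$ and of each $a\in T$. An MTSL-2 grammar is a conjunction of TSL-2 grammars. The *2-factors* $a\lhd b$ and $a\prec b$ denote a mother–daughter pair and a pair of adjacent sisters. I write $f\setminus e$ for $f|(\Sigma-\{e\})$. If $e$ is on no tier, then $f$ is well-formed iff $f\setminus e$ is.

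**Yields.** As in a dependency tree, every node is a word. A *word order* is a function $\mathrm{val}:\Sigma\to\mathbb N$ giving the number of daughters that precede each word. Nodes labeled $a$ are assumed to have at least $\mathrm{val}(a)$ daughters. Such a node is pronounced at its own opening bracket if $\mathrm{val}(a)=0$, and otherwise at the closing bracket of its $\mathrm{val}(a)$-th daughter. These brackets are *voiced* and the others are *silent*. The *yield* is the resulting string of words.

Thus $\mathrm{val}\equiv0$ is head-initial order, and setting $\mathrm{val}(a)=1$ for words with a specifier gives specifier–head–complement order. All results also hold in mirror image, which covers head-final order.

**Samples.** A distribution $p$ on forests induces a distribution $P$ on yields. The learner receives $N$ independent yields, with empirical distribution $\hat P$. The Dvoretzky–Kiefer–Wolfowitz inequality [8], applied to an enumeration of $\Sigma^*$, gives

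$$\Pr\big[\exists u:\ |\hat P(u)-P(u)|>\eta\big]\le 2\exp(-N\eta^2/2).\tag{1}$$

*Example 1.* Take head-initial order and two grammars on the tier $\{r,a\}$ that ban $\rtimes\lhd a$, $r\lhd r$, $a\lhd r$ and $r\prec r$. The first also bans $a\prec a$, so its trees are the chains $r(a(a(\cdots)))$. The second bans $a\lhd a$ instead, so its trees are the flat trees $r(a,\dots,a)$. If the tree with $n$ nodes has probability $2^{-n}$, the two string distributions coincide. So inviolable constraints cannot in general be learned from strings. If an off-tier word is added, the grammars still have the same set of yields. So frequencies are needed even then.

## 3 Runs and Combs

### Runs

Fix a word $e$ with $\mathrm{val}(e)=0$. For the purposes of word order, the daughters of other nodes are counted in $f\setminus e$, so inserting $e$ never reorders other words.

**Definition 1 (Neutral distribution).** *A distribution $p$ on forests is* neutral *with rate $\rho>0$ if*

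$$p(f)=\rho^{\#e(f)}\,w(f\setminus e)$$

*for some nonnegative function $w$ on $e$-free forests, where $\#e(f)$ counts the nodes labeled $e$. It* presents *a grammar if $w$ is positive exactly on the well-formed $e$-free forests.*

Every MTSL grammar with $e$ on no tier and at least one well-formed forest has such presentations. For instance, give each word a small weight, multiply the weights, and normalize over well-formed forests. In general $w$ is arbitrary, so it may also reflect meaning and usage.

Let $f$ be an $e$-free forest with yield $u=u_1\cdots u_n$. Its voiced brackets cut the bracket string into *gaps* $0,\dots,n$. Let $c_g=c_g(f)$ count the silent brackets in gap $g$. Then $\sum_g c_g=n$.

**Lemma 1.** *The yield $u$ and the vector $(c_0,\dots,c_n)$ determine $f$.*

*Proof.* These data tell us which brackets are voiced, and by which words. Read the bracket string from right to left, keeping a stack of unfinished nodes. A bracket voiced by $a$ is opening if $\mathrm{val}(a)=0$ and closing otherwise. In both cases it supplies the label of the node currently on top of the stack. A silent bracket is opening exactly when the top node has already received its label $a$ and its $\mathrm{val}(a)$ preceding daughters are finished. So every bracket and label is determined. ∎

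A *run* of $f$ is a nonempty sequence of consecutive sisters. It has *type* $(i,j)$ if new brackets placed immediately around it would fall in gaps $i$ and $j$. Always $i<j$.

At most two runs have the same type. Indeed, the words between gaps $i$ and $j$ are those of the run's subtrees, possibly together with the run's mother. So the run consists either of the highest of these nodes, or of those among them that are daughters of the unique highest one.

A multiset of runs is *compatible* if the sets of nodes they cover are pairwise nested or disjoint.

For $d\in\mathbb N^{n+1}$, put $u_d=e^{d_0}u_1e^{d_1}\cdots u_ne^{d_n}$ and $|d|=\sum_g d_g$. Let $F_f(z_0,\dots,z_n)$ be the power series in which the coefficient of $z^d$ counts the forests $f'$ with yield $u_d$ and $f'\setminus e=f$. Let $y_g$ be the Catalan series in $z_g$, defined by $y_g=1+z_gy_g^2$. It counts the forests consisting only of $e$'s. Put

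$$x_{ij}=z_iy_iy_j=y_j-y_j/y_i .$$

**Lemma 2.** *With $\mathcal R$ ranging over the finite compatible multisets of runs of $f$,*

$$F_f=\prod_{g=0}^n y_g^{\,c_g+1}\ \sum_{\mathcal R}\ \prod_{R\in\mathcal R}x_{\mathrm{type}(R)}.$$

*Proof.* Call an $e$-node of $f'$ *spanning* if it dominates a word other than $e$. The highest such words below it form a run of $f$, and the spanning nodes together give a compatible multiset $\mathcal R$. Conversely, each $\mathcal R$ determines exactly one way to insert spanning nodes, with copies of the same run stacked above one another.

The remaining $e$-nodes form arbitrary all-$e$ forests, one in each slot between consecutive brackets or at an end of the bracket string. Gap $g$ initially has $c_g+1$ slots, each contributing $y_g$. A spanning node of type $(i,j)$ is pronounced in gap $i$, and adds one slot there and one in gap $j$. It therefore contributes $z_iy_iy_j$. ∎

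### Combs

The second setting has no special word. Here sentences are single trees in head-initial order. There are two kinds of constraints.

- A *dominance constraint* $\langle T,a\lhd b\rangle$, with $a,b\in T$, is violated once by each occurrence of $a\lhd b$ in $t|T$.
- A *sibling constraint* $\langle T,U,a\prec b\rangle$, with $a,b\in U\subseteq T$, is violated once by each occurrence of $ab$ in a daughter string of $t|T$ after the symbols outside $U$ are erased. The daughter string of $\rtimes$ is included.

The case $U=T$ is the sibling constraint of [11]. A smaller $U$ places a string tier inside the daughter strings. Write $\#c(t)$ for the number of violations of $c$ in $t$.

**Definition 2 (Weighted grammar).** *A* weighted grammar *has a weight $\rho_a>0$ for each word, and a set of constraints with nonzero real weights $\lambda(c)$. No two sibling constraints share both their 2-factor and their set $U$. With $\ell(v)$ the label of node $v$, put*

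$$q(t)=\exp\Big(-\sum_c\lambda(c)\,\#c(t)\Big),\qquad p(t)=q(t)\prod_{v\in t}\rho_{\ell(v)}.$$

*It is required that $p$ sum to $1$ over all trees.*

The condition on sibling constraints is automatic when all of them have $U=T$. Root constraints need no separate treatment, since on tier $T$ we have $\#(\rtimes\lhd b)=\#b-\sum_{a\in T}\#(a\lhd b)$. Nor does a finite normalizing constant $Z$: divide every $\rho_a$ by $Z$, and subtract $\ln Z$ from the weight of every $\langle\Sigma,a\lhd b\rangle$.

*Example 2.* Let $T=\{l,m\}$ consist of a landing site and a mover, as in [11]. Consider the penalty

$$\#l-\#m+2\,\#\langle T,\{m\},m\prec m\rangle+2\,\#\langle T,\rtimes\lhd m\rangle+2\,\#\langle T,m\lhd m\rangle .$$

A landing site with $j$ movers among its tier daughters contributes $|j-1|$. Any other mother of $j$ movers contributes $0$ if $j=0$, and at least $j$ otherwise. So the penalty vanishes exactly when movers and landing sites are matched one to one. Any multiple of it can be expressed by the weights of Definition 2.

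Let $Q(u)$ be the sum of $q(t)$ over the trees with yield $u$. It is observable, because $\rho_a=P(a)$ and $Q(u)=P(u)/\prod_i\rho_{u_i}$. Define *combs* by

$$\mathrm{comb}_a(\varepsilon)=a,\qquad \mathrm{comb}_a(vb)=a(\mathrm{comb}_a(v),\,b).$$

A comb is one of exponentially many parses of its yield. Its weight can nevertheless be isolated by varying the number of initial $a$'s.

**Lemma 3.** *Put $\alpha=Q(aa)$ and $\theta=Q(aaa)/\alpha^2-1$. Define*

$$Z_0(v)=Q(av),\qquad Z_{h+1}(v)=\alpha^{-1}Z_h(av)-\theta\sum_{i=1}^{h}Z_i(v).$$

*Then every string $v$ of length $j$ satisfies*

$$q(\mathrm{comb}_a(v))=\alpha^j\sum_{h=0}^j(-1)^{j-h}\binom jh Z_h(v).$$

*Proof.* We have $q(a(a))=\alpha$, $q(a(a(a)))=\alpha^2$ and $q(a(a,a))=\alpha^2\theta$. Two deletions have the same effect in every tree.

1. Deleting an $a$ whose only daughter is an $a$ divides $q$ by $\alpha$.
2. If the first two daughters of an $a$ are both labeled $a$, and the first is a leaf, then deleting that leaf divides $q$ by $\alpha\theta$.

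Neither deletion is visible on a tier without $a$. On a tier with $a$, each removes one occurrence of $a\lhd a$. The second also removes one occurrence of $a\prec a$ when $a\in U$. No other count changes.

Consider the trees with yield $a^{h+1}v$ whose first $h+1$ nodes form a path, called the *spine*. Let $\alpha^hZ'_h(v)$ be their total $q$-weight, so that $Z'_0=Z_0$. In a tree counted by $Z'_h(av)$, the next $a$ attaches to the $i$-th spine node from the top, for some $i\le h+1$. If $i=h+1$, the spine grows. Otherwise its left sister is a chain of $h+1-i$ nodes. Removing that chain divides $q$ by $\alpha^{h+1-i}\theta$ and leaves a tree counted by $Z'_i(v)$. Hence

$$Z'_h(av)=\alpha Z'_{h+1}(v)+\alpha\theta\sum_{i=1}^hZ'_i(v),$$

and so $Z'_h=Z_h$ for all $h$.

Call such a tree *reduced* if every spine node except the lowest has at least two daughters. Let $\alpha^iY_i(v)$ be the total weight of the reduced trees with $i+1$ spine nodes. Deleting the nonbranching spine nodes above the lowest one reduces any tree. Each reduced tree with $i+1$ spine nodes arises in this way from $\binom hi$ trees with $h+1$ spine nodes. Thus $Z_h(v)=\sum_i\binom hiY_i(v)$.

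By binomial inversion, the alternating sum in the statement equals $Y_j(v)$. In a reduced tree with $j+1$ spine nodes, each of the $j$ upper ones must take exactly one word of $v$. The only such tree is $\mathrm{comb}_a(v)$. ∎

## 4 Learning Algorithms

The first algorithm recovers forests. It uses integers $\kappa_f(d)$, constructed in Lemma 4, that depend only on $f$ and the word order.

**Algorithm 1** Forests from strings

```
Input: sentences, a size bound n, a threshold γ
ρ̂ := P̂(ee) / (2 P̂(e))
W := {the empty forest}
foreach u with 1 ≤ |u| ≤ n obtained by erasing e from a sentence:
    foreach e-free forest f with yield u:
        ŵ(f) := Σ_d κ_f(d) · ρ̂^(−|d|) · P̂(u_d)
        if ŵ(f) ≥ γ/2: W := W ∪ {f}
return W
```

To see the idea, take the movement grammar of [11], whose alphabet contains a word on no tier. In head-initial order the string $lm$ has two parses. Table 1 counts the ways to add one $e$ to each.

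| Parse | $lm$ | $elm$ | $lem$ | $lme$ |
|---|---|---|---|---|
| $l$ above $m$ | 1 | 2 | 2 | 3 |
| $l$ beside $m$ | 1 | 3 | 3 | 2 |

**Table 1.** Number of forests with each yield that reduce to each parse

The weight of the second parse is therefore $P(lem)/\rho-2P(lm)$. Under the movement grammar this is zero. The learner thus finds that the landing site dominates the mover, rather than merely preceding it.

The second algorithm recovers a weighted grammar. For $\nu:\wp(\Sigma)\to\mathbb R$, the *avoidance sum* of an intervener set $I$ is $\sum_{T\cap I=\varnothing}\nu(T)$. The procedure RECOVER of Lemma 5 reconstructs a sparse $\nu$ from its avoidance sums on small sets. Three families of avoidance sums are needed:

$$
\begin{aligned}
E^a_{xb}(I)&=\textstyle\sum_{a\notin T,\ U\cap I=\varnothing}\lambda\langle T,U,x\prec b\rangle,\\
D_{ab}(I)&=\textstyle\sum_{T\cap I=\varnothing}\lambda\langle T,a\lhd b\rangle,\\
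S_{ab}(I)&=\textstyle\sum_{U\cap I=\varnothing}\lambda\langle \Sigma,U,a\prec b\rangle .
\end{aligned}
$$

Each vanishes if $I$ contains a symbol of its 2-factor, so only the other sets need to be computed. Let $v_I$ list the elements of $I$ in a fixed order.

**Algorithm 2** Weighted grammars from strings

```
Input: sentences, and the bounds k, Λ, ρ*, ε of Theorem 2
r := ⌊log₂ k⌋ + 1;   ρ_a := P̂(a) for each a
Stage 1. foreach x ≺ b:
    foreach a ∉ {x,b}:
        compute E^a_xb(I) for |I| ≤ 2r from combs, by equation (4)
        ν_a := RECOVER(E^a_xb), with error bound τ
    foreach U such that |ν_a(U)| > 2τ for some a:
        T := {x,b} ∪ {a' ∉ {x,b} : ν_a'(U) = 0}
        add ⟨T, U, x ≺ b⟩ with weight ν_a(U)
Stage 2. for i = 0, ..., 2r:
    foreach a, b, |I| = i: solve for D_ab(I) from Q(a v_I b)
    foreach a, b, |I| = i: solve for S_ab(I) from Q(a a v_I b)
Stage 3. add the constraints given by RECOVER(D_ab) and RECOVER(S_ab)
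```

## 5 Identification in Polynomial Time and Data

### Grammars with a neutral word

**Lemma 4.** *Let $f$ be an $e$-free forest whose yield $u$ has length $n\ge1$. There are integers $\kappa_f(d)$, for $d\in\{0,\dots,5n+1\}^{n+1}$, such that every neutral distribution satisfies*

$$w(f)=\sum_d\kappa_f(d)\,\rho^{-|d|}P(u_d).\tag{2}$$

*Both $\sum_d|\kappa_f(d)|$ and the time needed to compute these integers are $(2n)^{O(n^2)}$.*

*Proof.* Let $f$ range over the $e$-free forests with yield $u$. By Lemma 1 there are at most $4^n$ of them. Put

$$\Pi=\prod_{0\le i<j\le n}(1-x_{ij})^2,\qquad G_f=\Pi F_f,\qquad G=\sum_fw(f)G_f .$$

By Definition 1,

$$G=\Pi\sum_d\rho^{-|d|}P(u_d)\,z^d.\tag{3}$$

*Each $G_f$ is a Laurent polynomial in the $y_g$.* In Lemma 2, sum over the multiplicity of each run. This leaves a finite sum over compatible *sets*, in which a run of type $(i,j)$ contributes $x_{ij}/(1-x_{ij})$. At most two runs share a type, so $\Pi$ clears all denominators.

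Thus $G_f$ is the monomial $\mu_f=\prod_gy_g^{c_g+1}$ times a sum of products. Each product is obtained from $\Pi$ by replacing the factor $1-x_{ij}$ of each chosen run with $x_{ij}$. All coefficients are integers, and all exponents lie between $-2n$ and $3n+1$.

*The coefficients of $G$ determine $w$.* Give $y_g$ the grade $g+1$. Both monomials of $x_{ij}=y_j-y_j/y_i$ have positive grade, since $i<j$. Hence

$$G_f=\mu_f+\text{terms of strictly higher grade}.$$

By Lemma 1 the monomials $\mu_f$ are distinct. Let $A$ be the matrix whose $(f',f)$ entry is the coefficient of $\mu_{f'}$ in $G_f$. Then $A=\mathrm{Id}+B$, where $B$ strictly raises the grade. So $A$ has the integer inverse $\sum_i(-B)^i$. Applying it to the coefficients of the monomials $\mu_{f'}$ in $G$ gives $w$.

To bound this inverse, note that $\Pi$ has at most $2n^2$ factors. Each factor, replaced or not, offers at most four nonconstant terms in all, each of grade at least one. So the terms of $G_f$ lying $\Delta\ge1$ grades above $\mu_f$ have absolute coefficients totaling at most $(16n^2)^\Delta$. There are fewer than $2^\Delta$ ways to split $\Delta$ into positive steps, so the corresponding total for $A^{-1}$ is at most $(32n^2)^\Delta$. The grades of the $\mu_f$ differ by at most $n^2$. The entries of $A^{-1}$ therefore have size $(2n)^{O(n^2)}$.

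*Short paddings determine the coefficients of $G$.* The polynomial $(y_0\cdots y_n)^{2n}G$ has degree at most $5n+1$ in each variable. It therefore equals its expansion in the variables $y_g-1$, truncated at that degree in each variable. Compute this expansion from (3), using $z_g=(y_g-1)/y_g^2$. Only the vectors $d$ with all $d_g\le5n+1$ contribute.

The computation expands and truncates powers $y_g^{s}$ with $|s|=O(n)$, and then re-expands in the $y_g$. It expresses each coefficient of $G$ as an integer combination of the numbers $\rho^{-|d|}P(u_d)$, with absolute coefficients totaling $2^{O(n^2)}$. Composing with $A^{-1}$ gives (2). Every step handles at most $2^{O(n^2)}$ terms, which gives the time bound. ∎

In particular, two neutral distributions with the same rate and the same string distribution are equal.

**Theorem 1.** *Let $p$ be a neutral distribution with rate $\rho$ and $P(ee)\ge\gamma$. From*

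$$N=(2n/\rho)^{O(n^2)}\,\gamma^{-4}\log(2/\delta)$$

*sentences, with probability at least $1-\delta$, Algorithm 1 returns a set $W$ such that*

1. *every $f\in W$ has $w(f)>0$, and*
2. *every $f$ with at most $n$ nodes and $w(f)\ge\gamma$ is in $W$.*

*It runs in time $(2n)^{O(n^2)}$ times a polynomial in the input size.*

*If no two $e$-free forests of positive weight share a yield, the same guarantee is achievable in polynomial time from $O(n^2\gamma^{-4}\log(2/\delta))$ sentences.*

*Proof.* There is one forest with yield $e$ and there are two with yield $ee$, so $\rho=P(ee)/(2P(e))$. The all-$e$ forests have finite total weight, so $\rho\le1/4$ and $P(e)\ge\gamma$.

Suppose all frequencies are accurate to within $\eta$, where $\eta$ is at most a small constant times $\gamma/n^2$. Then $\hat\rho/\rho=1+O(\eta/\gamma)$. Since $|d|=O(n^2)$ in (2), Lemma 4 gives

$$|\hat w(f)-w(f)|\le(2n/\rho)^{O(n^2)}\,\eta/\gamma$$

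for all $f$ with at most $n$ nodes. This includes the forests that the algorithm skips, for which the formula gives $\hat w(f)=0$. Choose $\eta$ to make this error less than $\gamma/2$, and apply (1).

Now suppose that $f$ is the only forest of positive weight with yield $u$. Let $u^{(g)}$ be $u$ with one $e$ added in gap $g$. By Lemma 2,

$$\frac{P(u^{(g)})}{\rho P(u)}=c_g+1+\#\{\text{runs of type }(g,j)\text{ for some }j\}.$$

This integer is at most $2n+1$. Since $\rho\ge\gamma/2$, rounding recovers it for every $u$ with $\hat P(u)\ge\gamma/2$ once $\eta$ is a small constant times $\gamma^2/n$.

Decode from right to left as in Lemma 1. Within a gap, the closing brackets precede the opening ones. The opening ones are therefore met first, and they are forced by what has already been read. The right sisters of the nodes that open here are also known. So the number of runs starting in gap $g$ is known, and subtracting it gives $c_g$. ∎

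The assumption on $P(ee)$ serves only to estimate $\rho$ and to recognize the empty forest as well-formed.

Say that a tree learner has *characteristic samples* [2] for a class if each language $L$ in the class has a finite subset $X$ with the following property: on every finite sample between $X$ and $L$, the learner returns a grammar for $L$.

**Corollary 1.** *Suppose a tree learner has characteristic samples for some class of MTSL tree languages. Let $L$ be in the class, with a grammar in which $e$ is on no tier and the one-node tree $e$ is well-formed. Then $L$ is identified in the limit, with probability one, from the yields of any neutral distribution presenting that grammar.*

*If the tree learner runs in polynomial time and the trees of $X$ have bounded size, then time and data are polynomial in $1/\gamma$ and $\log(1/\delta)$. Here $\gamma$ is the least of $P(ee)$ and the weights $w(t\setminus e)$ for $t\in X$.*

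*Proof.* Give the tree learner all trees $t$ with at most $n$ nodes and $t\setminus e\in W$. The second claim follows from Theorem 1, since $\rho\ge\gamma/2$.

For the first claim, take $n=\lceil\log\log N\rceil$, $\gamma=1/\log N$ and $\eta=N^{-1/3}$. By (1) and the Borel–Cantelli lemma, almost surely all frequencies are eventually accurate to within $\eta$. The error bound in the proof of Theorem 1 is then $o(\gamma)$. So the sample eventually always lies between $X$ and $L$. ∎

This applies to the learner of [11], whose Lemma 3 states that its representative samples are characteristic. It also applies to every finite class, by choosing a minimal consistent language. An example is the class of all MTSL-2 languages over $\Sigma$ whose daughter string languages are TSL-2.

### Weighted grammars

The first claim in the next proof is a version of the partial identification argument of Wigderson and Yehudayoff [14]. I give the details because the weights here may be negative or arbitrarily small.

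**Lemma 5 (RECOVER).** *Let $r\ge 1$, and let $\nu:\wp(\Sigma)\to\mathbb R$ have fewer than $2^r$ nonzero values. Suppose its avoidance sums are known to within $\eta$ for all $|I|\le2r$. In time $(2|\Sigma|)^{O(r)}$ one can compute a function that vanishes wherever $\nu$ does and is everywhere within $2^{O(r^3)}\eta$ of $\nu$.*

*Proof.* A *$j$-cube* is a family of sets defined by at most $j$ conditions of the form $\sigma\in T$ or $\sigma\notin T$. Write $\nu(C)$ for the sum of $\nu$ over a cube $C$. Inclusion–exclusion estimates $\nu(C)$ to within $\eta'=4^r\eta$ for all $2r$-cubes.

The *majority set* of a family consists of the symbols belonging to more than half of its members. Every other member of the family lies in a 1-cube containing at most half of the family.

*Claim.* If $\mu$ has at most $2^j$ nonzero values and $|\mu(C)|\le\tau$ for all $j$-cubes $C$, then $|\mu(T)|\le2^{j(j+1)/2}\tau$ for all $T$.

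For $j=0$ this is immediate. For $j>0$, each set in the support other than the majority set is bounded by induction, after restricting $\mu$ to its 1-cube. The value at the majority set is the total sum minus the other values, which costs a further factor of at most $2^j$. This proves the claim.

Put $H=2^{r(r+1)/2}$ and $\delta_{-1}=\eta'$. For $j\ge0$ put $\beta_j=2^r\delta_{j-1}$ and $\delta_j=26H\beta_j$. For an $(r-j)$-cube $C$, let $\nu_C$ be the restriction of $\nu$ to $C$. I define a procedure $\mathrm{Rec}(C,j)$, which may fail, with two properties.

- *Soundness:* any output vanishes wherever $\nu_C$ does, and is within $\delta_j$ of $\nu_C$.
- *Completeness:* it succeeds if $\nu_C$ has fewer than $2^j$ nonzero values.

The procedure has three steps.

1. If $j=0$, let $\mu=0$. Otherwise call $\mathrm{Rec}(C\cap C',j-1)$ for every 1-cube $C'$. Take $\mu(T)$ from the first successful call whose cube contains $T$, or let it be $0$ if there is none.
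2. Let $s(C')$ be the estimate of $(\nu_C-\mu)(C')$. Let $T^*$ contain those $\sigma$ for which $|s|$ is larger on the cube $\sigma\in T$ than on its complement. Obtain $\mu'$ from $\mu$ by adding $s(\wp(\Sigma))$ at $T^*$.
3. Fail unless $\mu'$ agrees with the estimates of $\nu_C$ to within $12\beta_j$ on all $r$-cubes. Otherwise erase the values of size at most $13H\beta_j$ and return the result.

For soundness, $\mu'-\nu_C$ has at most $2^r$ nonzero values. If the test passes, the claim bounds each of them by $13H\beta_j$. Erasing then removes every spurious value and leaves error at most $\delta_j$.

For completeness, let $M$ be the majority set of the support of $\nu_C$. Every other set in the support is covered by a successful call. So $\nu_C-\mu$ consists of some value $c$ at $M$, together with other values of total size at most $\beta_j$. Hence $s(C')$ is within $2\beta_j$ of $c$ if $M\in C'$, and within $2\beta_j$ of $0$ otherwise.

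If $|c|>4\beta_j$, then $T^*=M$ and $\|\mu'-\nu_C\|_1\le3\beta_j$. Otherwise $\|\mu'-\nu_C\|_1\le2|c|+3\beta_j\le11\beta_j$. In both cases the test passes.

Finally, call $\mathrm{Rec}(\wp(\Sigma),r)$. Its error is at most $\delta_r=2^{O(r^3)}\eta$, and it makes $(2|\Sigma|)^{O(r)}$ calls and tests. ∎

**Lemma 6.** *Given exact string probabilities, Algorithm 2 computes all the avoidance sums it needs from strings of length at most $4r+5$.*

*Proof.* For Stage 1, let $a\notin\{x,b\}$ and $v=v_{I-\{a\}}$. Write $\phi(u)=\ln q(\mathrm{comb}_a(u))$. Then

$$E^a_{xb}(I)=\phi(xv)+\phi(vb)-\phi(xvb)-\phi(v).\tag{4}$$

To check this, consider each constraint separately. If its tier $T$ contains $a$, its violation count in $\mathrm{comb}_a(u)$ is a sum of contributions from the individual letters of $u$. These cancel in (4).

If $a\notin T$, the comb projects to a sequence of leaves. Dominance constraints are then not violated, and a sibling constraint counts a bigram in $u$ restricted to $U$. Such counts cancel in (4) unless the bigram is $xb$ and $v$ contains no symbol of $U$. In that case the constraint contributes its weight once. Since $a\notin U$, this proves (4). Lemma 3 computes the four terms from strings of length at most $2(2r+2)+1$.

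Now $E^a_{xb}$ consists of the avoidance sums of the following function of $U$. Its value is the weight of the unique constraint $\langle T,U,x\prec b\rangle$ if there is one and $a\notin T$, and $0$ otherwise. So Stage 1 recovers each sibling constraint with $T\ne\Sigma$, including its tier $T$.

For Stage 2, the penalty $-\ln q(t)$ is the sum of three parts:

- the contribution of the constraints found in Stage 1;
- a term $D_{ab}(I)$ for each node labeled $a$ properly dominating one labeled $b$, where $I$ is the set of labels strictly between them;
- a term $S_{ab}(I)$ for each pair of sisters labeled $a$ and $b$, in that order, where $I$ is the set of labels of the sisters between them.

Assume that all terms with fewer than $i$ interveners are known. Let $|I|=i$ and $a,b\notin I$.

Among the trees with yield $av_Ib$, only the chain has a pair with $i$ nodes between its members. That pair contributes $D_{ab}(I)$, and every other term is known. Hence

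$$Q(av_Ib)=(\text{known})+(\text{known and positive})\cdot\exp(-D_{ab}(I)),$$

which determines $D_{ab}(I)$.

Next consider the trees with yield $aav_Ib$. Only the chain has a dominance pair with $i+1$ nodes between its members. Its upper node is labeled $a$ and so is one of its interveners, so its term is $0$. All other dominance terms are now known. Only the flat tree has two sisters with $i$ sisters between them, and they contribute $S_{ab}(I)$. So $Q(aav_Ib)$ determines $S_{ab}(I)$ in the same way. ∎

**Theorem 2.** *Let $G$ be a weighted grammar with all $\rho_a\ge\rho_*$. Suppose each 2-factor occurs in at most $k$ constraints, whose absolute weights sum to at most $\Lambda$, where $k,\Lambda\ge1$. Put $r=\lfloor\log_2k\rfloor+1$ and let $0<\varepsilon<1$. Given*

$$N=\rho_*^{-O(r)}\,2^{O(\Lambda r^3)}\,\varepsilon^{-2}\log(2/\delta)$$

*unparsed sentences, Algorithm 2 runs in time polynomial in the input size. With probability at least $1-\delta$:*

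1. *every constraint it returns is a constraint of $G$, with exactly the right tiers, and*
2. *every weight of $G$ is recovered to within $\varepsilon$, where an omitted constraint counts as having weight $0$.*

*In particular, distinct weighted grammars have distinct string distributions.*

*Proof.* It remains to track the errors in Lemma 6. Put $M=4r+5$. Each pair of nodes contributes at most $\Lambda$ to $|\ln q(t)|$, so $|\ln q(t)|\le\Lambda M^2$ for every tree used. Each string used has at most $4^M$ parses.

The formula of Lemma 3 is a Laurent polynomial of degree $O(M)$ in $\alpha$, $\theta$ and values of $Q$, with absolute coefficients totaling $2^{O(M^2)}$. Every quantity that Lemmas 3 and 6 divide by, or take the logarithm of, is at least $\exp(-\Lambda M^2)$. Hence there is a $K=2^{O(\Lambda M^2)}$ such that each of these formulas magnifies errors by at most $K$, provided its input errors are below $1/K$.

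Suppose all frequencies are accurate to within a sufficiently small $\eta$. Then the values of $Q$ have error at most $K\rho_*^{-M}\eta$. By Lemma 5, the calls to RECOVER in Stage 1 have error at most $\tau=2^{O(\Lambda r^3)}\rho_*^{-M}\eta$.

If some $|\nu_a(U)|$ exceeds $2\tau$, there is a true constraint $\langle T,U,x\prec b\rangle$ whose weight exceeds $\tau$ in absolute value. So $\nu_{a'}(U)\neq0$ for every $a'\notin T$. For $a'\in T$ we have $\nu_{a'}(U)=0$, because RECOVER returns no spurious values. The tier $T$ is therefore exact. Any constraint with $T\neq\Sigma$ that Stage 1 omits has absolute weight at most $3\tau$. Altogether, Stage 1 gives its part of the penalty of any tree used to within $3kM^2\tau$.

Stage 2 has $O(r)$ rounds, which together magnify errors by $K^{O(r)}=2^{O(\Lambda r^3)}$. Stage 3 costs a further factor of $2^{O(r^3)}$ and returns no spurious constraints. So $\eta=\varepsilon\rho_*^M2^{-O(\Lambda r^3)}$ suffices, and (1) gives $N$.

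Apart from counting frequencies, the algorithm performs $(2|\Sigma|)^{O(r)}$ operations. Since $|\Sigma|\le1/\rho_*$, this is polynomial in $N$. ∎

For fixed $k$ and $\Lambda$, and $\rho_*$ inverse polynomial in $|\Sigma|$, the bounds are polynomial in $|\Sigma|$. The grammar may still have on the order of $|\Sigma|^2$ tiers, overlapping in any way.

## 6 Conclusion

Tree tiers can be learned without seeing trees. A word that lies on no tier can attach above any run of sisters, so its distribution records the constituent structure, and Lemma 4 reads that structure back. When constraints are violable, repeating an ordinary word serves a similar purpose. Example 1 shows that these two hypotheses cannot both be dropped.

Several limits remain. The word order is supplied to the learner, and every node is pronounced in place, so empty heads and displaced pronunciation are not covered. Theorem 1 needs to be told the neutral word, and for ambiguous languages its cost grows exponentially with the size of the trees recovered. Theorem 2 relies on the frequencies of short sentences, including heavily penalized ones. The next question is whether one neutral word still determines the trees when each head may place any number of dependents on either side.
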